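\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fa}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\Var}{\mathsf{Var}}
\newcommand{\For}{\mathsf{For}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\KC}{\mathsf{KC}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\bw}{\mathsf{bw}}
\newcommand{\Idl}{\mathrm{Idl}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TR}{\mathcal{TR}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Zero}{\mathsf{O}}
\newcommand{\Ax}{\mathsf{A}}
\newcommand{\Cn}{\mathsf{C}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\no}{{\sim}}
\newcommand{\val}[1]{[\![#1]\!]}

\title{Tableau methodology beyond Kripke completeness}
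\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jarmu\.zek and Gor\'e base their tableau metatheory on general semantic structures instead of Kripke frames. We show that this generality reaches Kripke incomplete logics already in the intuitionistic language. We fix decomposition rules for stable semantics, in which frames are distributive lattices and variables denote arbitrary ideals, and we vary only the frame rules, which mention no formulae. Finitely many frame rules suffice for a sound and complete system, with the subformula property, for a Kripke incomplete intermediate logic. Hence Fine's theorem, that first-order frame conditions determine only canonical logics, fails for stable semantics. The example uses a method that generates frame rules from a bound on top width together with any axioms of a form we call anchored. We also prove a limit. A logic defined by frame rules over this semantics is intuitionistic logic, or has finite width, or has bounded top width and is included in the logic of weak excluded middle.
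\end{abstract}

\textbf{Keywords:} canonicity, ideal completion, intermediate logics, Kripke incompleteness, metatheory, tableau methods.

\section*{Introduction and overview}

Jarmu\.zek and Gor\'e \cite{JG} reduce the construction of a tableau system to two checks: the rules must preserve satisfiability, and every complete open branch must generate a model. They allow \emph{general semantic structures}, with arbitrary relations and truth conditions. The logic for which they carry out both checks, however, is given by a first-order condition on ordinary accessibility relations. We ask how much is gained by the generality in a language that already has Kripke semantics.

There is a cheap answer, which we set aside. If the domain is a Heyting algebra and each variable must denote one of its elements, then every intermediate logic is complete. We want a \emph{frame} semantics. On a frame, every set satisfying some fixed closure conditions should be a possible value of a variable, as every upset is in Kripke semantics. A logic should then be selected by first-order conditions on frames alone. For tableaux this means that the rules for formulae are fixed, and systems differ only in rules about labels.

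In three well studied settings such conditions yield only canonical logics. First, for Kripke frames this is Fine's theorem (\cite{Fi}; for intermediate logics see \cite[Chapter 10]{CZ}). It bounds the reach of the labelled calculi of Dyckhoff and Negri \cite{DN12,DN15}. Second, Goldblatt \cite{Go} extended the theorem to polarities with first-order definable complete operators. Third, Yamamoto \cite{Ya} proved a version for monotonic neighbourhood frames. A canonical intermediate logic is strongly Kripke complete, so these results suggest that changing the frames will not take us beyond Kripke completeness.

We show that it does. Our frames are distributive lattices, and a disjunction holds at a point that is the join of two points where the disjuncts hold. This is the \emph{stable semantics} of Kavvos \cite{Ka}. The clause for disjunction goes back to \cite{OK,Hu}, and the semantics belongs to the family of cover semantics surveyed in \cite{BH}. We prove three results about it.

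\begin{itemize}
\item A finite first-order theory of stable frames, with one auxiliary relation, determines a Kripke incomplete logic. This logic has a finite tableau system that passes both checks and has the subformula property (Theorem \ref{main}).
\item Every logic axiomatized by a bound on top width and by \emph{anchored} formulae is determined by a first-order theory of stable frames. Its tableau rules are read off the axioms (Theorem \ref{anchored}).
\item The bound on top width cannot be omitted. A first-order theory of stable frames determines $\IPC$, or a logic of finite width, or a logic of bounded top width included in $\KC$ (Theorem \ref{limit}).
\end{itemize}

The first Kripke incomplete intermediate logic is due to Shehtman \cite{Sh77}. Litak \cite{Li} gave a continuum of them, and incompleteness for complete bi-Heyting algebras was proved in \cite{BGJ,Ma}. The closest result to ours is Shehtman's topologically complete but Kripke incomplete logic \cite{Sh05}. What we add is completeness for a \emph{first-order definable} class of frames with first-order truth conditions, which is what produces a tableau system. A related phenomenon is known without distributivity and implication: modular lattices are closed under ideal completions but not under canonical extensions \cite{Ha}. Ideal completion preserves all lattice identities, however, while it does not even preserve excluded middle.

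Our example borrows two ideas. A Rieger--Nishimura ladder supplies infinitely many formulae in finitely many variables, as in Shehtman's work. An axiom expresses connectedness, as Scott's axiom does (for its non-canonicity see \cite{GM}). The passage from first-order semantics to rules is standard \cite{ST,DN15}, and we include it to keep the paper self-contained.

In Section \ref{s1} we fix the language and the bounds on width. In Section \ref{s2} we describe stable models as general semantic structures, and in Section \ref{s3} we give their tableau rules. Section \ref{s4} contains the general facts: adequacy, the treatment of anchored axioms, and the limit of the method. In Section \ref{s5} we construct the Kripke incomplete logic and list some remaining questions.

\section{The intuitionistic language and its logics}\label{s1}

Formulae are built from a countable set $\Var$ of variables with $\bot,\wedge,\vee,\to$. The connectives $\neg$ and $\leftrightarrow$ are the usual abbreviations. A formula is \emph{positive} if $\bot$ does not occur in it. A \emph{logic} is a set of formulae that includes intuitionistic logic $\IPC$ and is closed under modus ponens and substitution. We write $X\vdash_L A$ if $\bigwedge Y\to A\in L$ for some finite $Y\subseteq X$. The logic of weak excluded middle is $\KC=\IPC+(\neg p\vee\neg\neg p)$.

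A \emph{Kripke frame} is a poset $P$, and $x$ \emph{sees} $y$ if $x\le y$. The upsets of $P$ form a Heyting algebra $\Up(P)$, with $U\to V=P\setminus\dn(U\setminus V)$. A logic $L$ is \emph{Kripke complete} if it contains every formula valid in all Kripke frames for $L$. It is \emph{strongly Kripke complete} if, whenever $X\nvdash_L A$, some point of a model on such a frame satisfies $X$ but not $A$.

\begin{defi}[Bounds on width]
For $m\ge1$ put
\[
\tw_m=\bigwedge_{0\le i<j\le m}(\neg\neg p_i\to\neg p_j)\to\bigvee_{i=0}^m\neg p_i,
\qquad
\bw_m=\bigvee_{i=0}^m\Big(p_i\to\bigvee_{j\ne i}p_j\Big).
\]
A logic has \emph{bounded top width} if it contains some $\tw_m$, and \emph{finite width} if it contains some $\bw_m$. A bounded distributive lattice is \emph{$m$-topped} if it has no $m+1$ non-zero elements whose pairwise meets are $0$.
\end{defi}

On a finite rooted frame, $\tw_m$ says that there are at most $m$ maximal points, and $\bw_m$ says that antichains have at most $m$ points.

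\begin{fa}\label{top}
\textup{(a)} Every $m$-topped Heyting algebra validates $\tw_m$.

\textup{(b)} If $\tw_m\in L$ and $A\notin L$, then some $m$-topped Heyting algebra validates $L$ and refutes $A$.
\end{fa}

\begin{proof}
(a) Let $a_i$ be the value of $p_i$ and $x$ the value of the antecedent. The elements $x\wedge a_i$ have pairwise meets $0$. So one of them is $0$, that is, $x\le\neg a_i$ for some $i$.

(b) Divide the Lindenbaum algebra of $L$ by a prime filter that omits the class of $A$. The quotient validates $L$ and refutes $A$, and in it $a\vee b=1$ implies $a=1$ or $b=1$. If $a_0,\dots,a_m$ have pairwise meets $0$, then $\tw_m$ gives $\bigvee_i\neg a_i=1$. Hence some $a_i$ is $0$.
\end{proof}

\section{Stable semantics for the intuitionistic language}\label{s2}

An \emph{ideal} of a bounded distributive lattice is a downset that contains $0$ and is closed under binary joins. The following definition is that of \cite{Ka}, with the order reversed.

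\begin{defi}[Stable model]
A \emph{stable frame} is a bounded distributive lattice $D$. A \emph{stable model} on $D$ assigns an arbitrary ideal $\vartheta(p)$ to each variable $p$. For $x\in D$:
\begin{itemize}
\item $x\models p$ iff $x\in\vartheta(p)$, and $x\models\bot$ iff $x=0$;
\item $x\models A\wedge B$ iff $x\models A$ and $x\models B$;
\item $x\models A\vee B$ iff $x=y\vee z$ for some $y\models A$ and $z\models B$;
\item $x\models A\to B$ iff $y\models A$ implies $y\models B$ for all $y\le x$.
\end{itemize}
We write $\val{A}$ for the set of points satisfying $A$.
\end{defi}

We use the following standard properties of ideals (see \cite[Section 3]{Ka}).

\begin{fa}\label{ideals}
The ideals of $D$, ordered by inclusion, form a Heyting algebra $\Idl(D)$, and $\val{A}$ is the value of $A$ in it under $\vartheta$. If $H$ is a Heyting algebra, then $a\mapsto\dn a$ is an embedding of Heyting algebras $H\to\Idl(H)$.
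\end{fa}

If $D$ is $m$-topped, then so is $\Idl(D)$, as one sees by choosing a non-zero element from each of $m+1$ non-zero ideals.

A stable model is a general semantic structure in the sense of \cite{JG}. It has one domain, and its relations are the graphs of $\vee,\wedge,0,1$. We write $\J(x,y,z)$ for $x=y\vee z$, $\Zero(x)$ for $x=0$, and $y\le x$ for $\J(x,x,y)$. We admit relations of any arity, and also auxiliary relations that play no part in the truth conditions.

\begin{defi}[Frame theory]
A \emph{frame theory} is a set $T$ of first-order sentences, in a countable relational vocabulary, that includes the axioms of bounded distributive lattices. By $\M_T$ we denote the class of all stable models on structures satisfying $T$. We write $X\models_T A$ if, in every model in $\M_T$, each point satisfying $X$ satisfies $A$. The logic \emph{determined by} $T$ is $L(T)=\{A:\emptyset\models_T A\}$.
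\end{defi}

By Fact \ref{ideals}, $L(T)$ is the logic of the algebras $\Idl(D)$ with $D\models T$.

\section{Rules, branches and tableaux}\label{s3}

We recall the notions of \cite{JG} in the form needed here. Indices are natural numbers. The \emph{expressions} are $\langle A,i\rangle$, $r(i_1,\dots,i_n)$ and $i\equiv j$, together with their tableau negations $\langle\no A,i\rangle$, $\no r(i_1,\dots,i_n)$ and $\no i\equiv j$. A set of expressions is \emph{b-consistent} if it contains no expression together with its negation. A model is \emph{suitable} for a set if some assignment of points to indices makes all its members true.

A rule is written as \emph{premises} $/$ \emph{output} $\mid\dots\mid$ \emph{output}. It is read like the rule for $\Diamond$ in \cite{JG}. An instance of the premises is \emph{fulfilled} in a set if that set includes one of the outputs, for some choice of the indices that do not occur in the premises. The rule applies to a b-consistent set that includes an unfulfilled instance of its premises. It adds one of the outputs, choosing those indices distinct and new.

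\begin{defi}[Rules for formulae]
In the following rules $p\in\Var$, and in $(\R_0)$ we require $A\in\Var\cup\{\bot\}$.
\[
\begin{array}{lrcl}
(\R_\wedge)&\langle A\wedge B,i\rangle&/&\langle A,i\rangle,\ \langle B,i\rangle\\
(\R_{\no\wedge})&\langle\no(A\wedge B),i\rangle&/&\langle\no A,i\rangle\mid\langle\no B,i\rangle\\
(\R_\vee)&\langle A\vee B,i\rangle&/&\J(i,j,k),\ \langle A,j\rangle,\ \langle B,k\rangle\\
(\R_{\no\vee})&\langle\no(A\vee B),i\rangle,\ \J(i,j,k)&/&\langle\no A,j\rangle\mid\langle\no B,k\rangle\\
(\R_\to)&\langle A\to B,i\rangle,\ j\le i&/&\langle\no A,j\rangle\mid\langle B,j\rangle\\
(\R_{\no\to})&\langle\no(A\to B),i\rangle&/&j\le i,\ \langle A,j\rangle,\ \langle\no B,j\rangle\\
(\R_\bot)&\langle\bot,i\rangle&/&\Zero(i)\\
(\R_0)&\langle\no A,i\rangle&/&\no\Zero(i)\\
(\R_\le)&\langle p,i\rangle,\ j\le i&/&\langle p,j\rangle\\
(\R_\J)&\langle p,j\rangle,\ \langle p,k\rangle,\ \J(i,j,k)&/&\langle p,i\rangle
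\end{array}
\]
\end{defi}

We also have \emph{identity rules}. From an expression containing $i$ they give $i\equiv i$. From $i\equiv j$ and an expression they give the result of replacing one occurrence of $i$ in it by $j$.

A sentence is \emph{coherent} if it has the form $\forall\bar x(\pi\to\exists\bar y\,\pi_1\vee\dots\vee\exists\bar y\,\pi_n)$, where $n\ge0$ and $\pi,\pi_1,\dots,\pi_n$ are finite conjunctions of atomic formulae. For every frame theory $T$ there is a coherent theory $T'$, in a larger countable relational vocabulary, such that the models of $T$ are exactly the reducts of the models of $T'$. If $T$ is finite, then $T'$ is finite and computable from $T$. One obtains $T'$ by adding predicates for the subformulae of members of $T$ and for their negations (see \cite{DN15}).

\begin{defi}[Frame rules]
The \emph{frame rule} of a coherent sentence as above has the premises $\pi(\bar\imath)$ and $i\equiv i$ for each $i$ in $\bar\imath$. Its outputs are $\pi_1(\bar\imath,\bar\jmath)\mid\dots\mid\pi_n(\bar\imath,\bar\jmath)$. If $n=0$, its only output is $\no j\equiv j$. The system $\TR_T$ consists of the rules for formulae, the identity rules, and the frame rules of $T'$.
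\end{defi}

If $T$ is finite, then $\TR_T$ has finitely many schemata. Every $\TR_T$ has the \emph{subformula property}: a formula in an output is a subformula of a formula in the premises.

\begin{defi}[Branch and tableau]
A \emph{branch} is a finite or infinite sequence of sets of expressions, each obtained from the preceding one by a rule. It is \emph{open} if its union is b-consistent, and \emph{closed} otherwise. It is \emph{complete} if it is closed, or if every instance of premises in its union is fulfilled there.\footnote{In \cite{JG} a branch is complete when no rule applies to its union. The two definitions agree when infinitely many indices remain unused. We do not count a branch as complete merely because it has run out of indices. For this reason we prove Theorem \ref{adequacy} directly instead of quoting the Tableau Metatheorem of \cite{JG}.}

A \emph{closed tableau} for $\langle Y,A\rangle$ is a finite tree of sets with root $S_{Y,A}=\{\langle B,1\rangle:B\in Y\}\cup\{\langle\no A,1\rangle\}$. The children of an inner node are all the results of one application of a rule, and no leaf is b-consistent. The \emph{branch consequence} $X\vartriangleright_T A$ holds if, for some finite $Y\subseteq X$, all complete branches starting from $S_{Y,A}$ are closed.
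\end{defi}

\section{Tableau metatheory facts}\label{s4}

\subsection{From a frame theory to an adequate tableau system}

We begin with the two checks required in \cite{JG}.

\begin{lem}[On soundness of rules and models]\label{sound}
Let $T$ be a frame theory.

\textup{(a)} If a model in $\M_T$ is suitable for a set to which a rule of $\TR_T$ is applied, then it is suitable for one of the results.

\textup{(b)} Let $S$ be the union of a complete open branch in which some index occurs. Then there is a model in $\M_T$, suitable for $S$, whose points are the indices of $S$ taken modulo $\equiv$.
\end{lem}

\begin{proof}
Part (a) holds because each rule states a truth condition, a closure property of ideals, a law of identity, or a sentence of $T'$. Here models of $T$ are expanded to the vocabulary of $T'$. The assignment needs to be changed only on new indices.

For (b), the identity rules make $\equiv$ an equivalence on the indices of $S$, and make $S$ invariant under it. Let $D$ be the set of classes $[i]$. Let $r$ hold of $[i_1],\dots,[i_n]$ iff $r(i_1,\dots,i_n)\in S$. All frame rules are fulfilled and $S$ contains no $\no j\equiv j$, so $D\models T'$. The negated relational expressions and negated identities in $S$ are true by b-consistency.

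Put $\vartheta(p)=\{[i]:\langle p,i\rangle\in S\}\cup\{0\}$. This is an ideal by $(\R_\le)$ and $(\R_\J)$. We show by induction that $\langle A,i\rangle\in S$ implies $[i]\models A$, and that $\langle\no A,i\rangle\in S$ implies $[i]\not\models A$. For variables and $\bot$ we use $(\R_\bot)$, $(\R_0)$ and b-consistency. Let $\langle\no(A\vee B),i\rangle\in S$ and $[i]=[j]\vee[k]$. Then $\J(i,j,k)\in S$, so $(\R_{\no\vee})$ and the inductive hypothesis give $[j]\not\models A$ or $[k]\not\models B$. The case of $\langle A\to B,i\rangle$ is the same, with $(\R_\to)$. In the other four cases the fulfilled output directly verifies the required truth condition.
\end{proof}

\begin{theo}[Adequacy]\label{adequacy}
For every frame theory $T$, set of formulae $X$ and formula $A$, the following are equivalent:
\begin{enumerate}
\item $X\vdash_{L(T)}A$;
\item $X\models_T A$;
\item $X\vartriangleright_T A$;
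\item there is a closed $\TR_T$-tableau for $\langle Y,A\rangle$, for some finite $Y\subseteq X$.
\end{enumerate}
\end{theo}

\begin{proof}
Being an ideal is a first-order condition, and so are the truth conditions. By compactness, (2) holds iff $Y\models_T A$ for some finite $Y\subseteq X$. This is equivalent to (1). For such a $Y$, Lemma \ref{sound}(b) excludes complete open branches from $S_{Y,A}$, which gives (3).

Assume (3), witnessed by $Y$. Enumerate all pairs consisting of a rule and an instance of its premises. Starting from $S_{Y,A}$, apply at each b-consistent node the first pair that is present and unfulfilled. A fulfilled instance stays fulfilled, so each maximal branch of this tree is complete, and hence closed. By K\"onig's lemma the tree is finite, which gives (4). Finally, (4) implies (2) by Lemma \ref{sound}(a).
\end{proof}

\subsection{From anchored axioms to a frame theory}

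It is a first-order condition on a lattice that it is a Heyting algebra validating a given formula. The difficulty is that the formula may then fail when its variables denote non-principal ideals. We isolate formulae in which only principal ideals matter.

\begin{defi}[Anchored formula]
Let $q_1,q_1',\dots,q_n,q_n'$ be distinct variables, where $n\ge0$. Let $\For_k$ be the set of formulae built with the connectives from the $q_j,q_j'$ with $j\le k$, and from the formulae $\neg p$, where $p$ is a variable outside the whole list. An \emph{anchored formula} has the form $G\to A$, where $A\in\For_n$ and
\[
G=\bigwedge_{k=1}^n\big((q_k\wedge q_k'\leftrightarrow B_k)\wedge(q_k\vee q_k'\leftrightarrow C_k)\big),\qquad B_k,C_k\in\For_{k-1}.
\]
For $n=0$ we identify it with $A$.
\end{defi}

\begin{lem}[On principal ideals]\label{principal}
Let $H$ be a Heyting algebra, and let $I,J$ be ideals of $H$.

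\textup{(a)} If $H$ is $m$-topped, then $\neg I=\dn\neg s$ for some $s\in H$.

\textup{(b)} If $I\cap J$ and $I\vee J$ are principal, then so are $I$ and $J$.
\end{lem}

\begin{proof}
(a) We have $\neg I=\{x:x\wedge y=0\text{ for all }y\in I\}$. Choose a maximal set of non-zero elements of $I$ with pairwise meets $0$. It is finite, so its join $s$ lies in $I$, and $\neg I\subseteq\dn\neg s$. Conversely, let $x\wedge s=0$ and $y\in I$. Then $x\wedge y\in I$ has meet $0$ with each chosen element. By maximality $x\wedge y=0$.

(b) This is a familiar property of distributive lattices. Let $I\cap J=\dn b$ and $I\vee J=\dn(y\vee z)$, with $y\in I$ and $z\in J$. For $x\in I$ we have $x=(x\wedge y)\vee(x\wedge z)\le y\vee b$. So $I=\dn(y\vee b)$, and likewise $J=\dn(z\vee b)$.
\end{proof}

\begin{lem}[On preservation of anchored formulae]\label{preserve}
If an $m$-topped Heyting algebra $H$ validates an anchored formula, then so does $\Idl(H)$.
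\end{lem}

\begin{proof}
Let the formula be $G\to A$, and let $x\models G$ in a stable model on $H$. We must show $x\models A$. The interval $[0,x]$ is an $m$-topped Heyting algebra. It is the image of $H$ under the homomorphism $y\mapsto y\wedge x$, so it validates $G\to A$. Truth at a point depends only on the points below it. Restricting the model to $[0,x]$, we may therefore assume $x=1$, that is, $\val{G}=H$.

We define a valuation $v$ in $H$ such that $\val{B}=\dn v(B)$ for all $B\in\For_k$, by induction on $k$. For $p$ outside the list, Lemma \ref{principal}(a) provides $v(p)$ with $\val{\neg p}=\dn\neg v(p)$. By Fact \ref{ideals} this settles $k=0$. For $k>0$, the equation $\val{G}=H$ gives
\[
\val{q_k}\cap\val{q_k'}=\dn v(B_k),\qquad\val{q_k}\vee\val{q_k'}=\dn v(C_k).
\]
By Lemma \ref{principal}(b), the ideals $\val{q_k}$ and $\val{q_k'}$ are principal. Take their generators as $v(q_k)$ and $v(q_k')$, and use Fact \ref{ideals} again.

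Since $G\in\For_n$, we obtain $v(G)=1$. Hence $v(A)=1$, and $\val{A}=H$.
\end{proof}

\begin{theo}[Tableaux for anchored axioms]\label{anchored}
Let $m\ge1$, and let $\Gamma$ be a set of anchored formulae. Let $T_{m,\Gamma}$ be the frame theory saying that the lattice is an $m$-topped Heyting algebra validating $\Gamma$. Then
\[
L(T_{m,\Gamma})=\IPC+\tw_m+\Gamma.
\]
If $\Gamma$ is finite, a finite adequate tableau system for this logic is computable from $m$ and $\Gamma$.
\end{theo}

\begin{proof}
Let $H\models T_{m,\Gamma}$. Then $\Idl(H)$ is $m$-topped, so it validates $\tw_m$ by Fact \ref{top}(a). It validates $\Gamma$ by Lemma \ref{preserve}. Conversely, by Fact \ref{top}(b), a formula outside $\IPC+\tw_m+\Gamma$ is refuted in some $H\models T_{m,\Gamma}$. By Fact \ref{ideals} it is refuted in $\Idl(H)$. The last claim follows from Theorem \ref{adequacy}.
\end{proof}

\subsection{From a frame theory to a bound on width}

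We now show that a bound on top width is forced. The next lemma adapts the classical construction of open maps from the Cantor space onto finite trees. We use a Baire category argument to make the map remain open after composition with a map that need not be open.

\begin{lem}[On lattices that split]\label{cantor}
Let $E$ be a countable bounded distributive lattice. Suppose that it has non-zero elements $b_s$, indexed by the finite binary strings, with
\[
b_\emptyset=1,\qquad b_s=b_{s0}\vee b_{s1},\qquad b_{s0}\wedge b_{s1}=0.
\]
Then every formula valid in $\Idl(E)$ belongs to $\IPC$.
\end{lem}

\begin{proof}
Let $X$ be the space of prime filters of $E$, with basic open sets $\hat a=\{x:a\in x\}$. By Stone duality, $\Idl(E)$ is isomorphic to the algebra of open sets of $X$ \cite[II.3]{Jo}. Give each finite rooted tree $F$ the topology of upsets. Inverse image under a continuous open surjection is an embedding of Heyting algebras, and $\IPC$ is complete for finite trees \cite{CZ}. So it suffices to find such a surjection $X\to F$.

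For $x\in X$, the strings $s$ with $b_s\in x$ are the initial segments of a unique sequence $f(x)\in2^\N$. The inverse image of the cylinder $[s]$ under $f$ is $\hat b_s$, so $f$ is continuous. By the prime filter theorem,
\[
f(\hat a)=\{y\in2^\N:a\wedge b_s\ne0\text{ for all initial segments }s\text{ of }y\}.
\]
Thus $f$ is onto, and each $f(\hat a)$ is closed. Call $y$ \emph{generic} if it lies on the boundary of no $f(\hat a)$. These countably many boundaries are nowhere dense, so every cylinder contains a generic point.

We claim that for every cylinder $[s]$ there is a continuous surjection $h\colon[s]\to F$ with this property:
\begin{quote}
$(*)$ if $h(y)<t$, then $y$ is generic and lies in the closure of $h^{-1}(t)$.
\end{quote}
We use induction on the height of $F$. If $F$ is one point, $h$ is constant. Otherwise let $F_0,\dots,F_{n-1}$ be the subtrees at the children of the root. Choose a generic $y\in[s]$ and send it to the root. The set $[s]\setminus\{y\}$ is a disjoint union of cylinders $K_0,K_1,\dots$, and each neighbourhood of $y$ includes all but finitely many of them. On $K_l$ use the map onto $F_{l\bmod n}$ given by the inductive hypothesis. Then $h$ is onto and satisfies $(*)$. It is continuous because a proper upset of $F$ omits the root.

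Take $h$ for the whole of $2^\N$. Then $h\circ f$ is continuous and onto. To see that it is open, let $x\in\hat a$ and $h(f(x))<t$. By $(*)$ the point $f(x)$ is generic, so it lies in the interior of $f(\hat a)$. By $(*)$ again, $f(\hat a)$ meets $h^{-1}(t)$. Hence $h(f(\hat a))$ is an upset.
\end{proof}

We also need Jankov's theorem \cite{Ja}: a logic whose positive theorems all belong to $\IPC$ is included in $\KC$.

\begin{theo}[Limit of frame rules]\label{limit}
Let $T$ be a frame theory.

\textup{(a)} Either $L(T)=\IPC$, or $L(T)$ has bounded top width.

\textup{(b)} Either $L(T)\subseteq\KC$, or $L(T)$ has finite width.
\end{theo}

\begin{proof}
A \emph{fan over $u$} is a finite set of elements strictly above $u$ whose pairwise meets are $u$. Suppose that $L(T)$ contains no $\tw_m$. By Fact \ref{top}(a) and the remark after Fact \ref{ideals}, the models of $T$ contain arbitrarily large fans over $0$.

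Suppose instead that $L(T)$ contains no $\bw_m$. For each $m$, some $D\models T$ has ideals $I_0,\dots,I_m$, none of which is included in the join of the others. Choose $a_i\in I_i$ outside that join, and put $u=\bigvee_{i<j}(a_i\wedge a_j)$. Since $u\le\bigvee_{j\ne i}a_j$, we have $a_i\not\le u$. So the elements $a_i\vee u$ form a fan over $u$ of size $m+1$.

In both cases we continue in the same way. Index a fan of size $2^n$ by the binary strings of length $n$, and let $b_s$ be the join of the elements whose index extends $s$. For strings shorter than $n$, distributivity gives
\[
b_s>u,\qquad b_s=b_{s0}\vee b_{s1},\qquad b_{s0}\wedge b_{s1}=u.
\]
By compactness and the L\"owenheim--Skolem theorem, some countable $D\models T$ has elements $u$ and $b_s$ satisfying these conditions for all $s$. In the first case we can also require $u=0$. Lemma \ref{cantor} applies to the interval $E=[u,b_\emptyset]$.

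The map $I\mapsto I\cap E$ is an isomorphism from the interval $[\dn u,\dn b_\emptyset]$ of $\Idl(D)$ onto $\Idl(E)$. The interval $[\dn0,\dn b_\emptyset]$ is a homomorphic image of $\Idl(D)$, and its subset $[\dn u,\dn b_\emptyset]$ is closed under its operations $\wedge,\vee,\to$. So every positive formula of $L(T)$ is valid in $\Idl(E)$, and if $u=0$, every formula of $L(T)$ is. Lemma \ref{cantor} now gives (a), and together with Jankov's theorem it gives (b).
\end{proof}

\begin{coro}\label{where}
\textup{(a)} The only consistent logic of the form $L(T)$ with the disjunction property is $\IPC$.

\textup{(b)} If $L(T)$ is Kripke incomplete, then $\IPC+\tw_m\subseteq L(T)\subseteq\KC$ for some $m$.
\end{coro}

\begin{proof}
(a) The lattice axioms alone determine $\IPC$, by Fact \ref{ideals}. Any other $L(T)$ contains some $\tw_m$. Substitute for the $p_i$ consistent, pairwise incompatible conjunctions of literals $A_i$. This gives $\bigvee_i\neg A_i\in L(T)$, while no $\neg A_i$ is a classical tautology.

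(b) Both $\IPC$ and all logics of finite width are Kripke complete (\cite{So}; see \cite[Chapter 10]{CZ}). Apply Theorem \ref{limit}.
\end{proof}

Thus no frame rules over stable semantics define the logics of Kreisel--Putnam, Scott or Medvedev. We next show that the case left open by part (b) does occur.

\section{Application to a Kripke incomplete logic}\label{s5}

The idea of the example is as follows. One axiom says that a certain region of the frame is connected. The other axioms describe a sequence of parts of the region, each including the neighbours of the preceding part, and all avoiding a marked point. In a Kripke frame the union of these parts disconnects the region. In a stable frame their join need not have a complement.

\begin{defi}[The logic $L^*$]
We use the variables $p_0,\dots,p_5,q,q'$. Put
\begin{align*}
\theta_i&=\neg p_i\vee\neg\neg p_i\quad(i\le5),\qquad\qquad\tau=\neg p_0\vee\dots\vee\neg p_5,\\
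\sigma&=\bigwedge_{i<j\le5}(\neg\neg p_i\to\neg p_j)\wedge\bigwedge_{i<5}(\theta_i\to\theta_{i+1}),\\
\rho_n&=\neg p_n\quad(n\le2),\qquad\rho_n=\rho_{n-1}\to(\rho_{n-2}\vee\rho_{n-3})\quad(n\ge3),\\
\alpha_k&=\rho_{2k+6}\quad(k\ge0),\\
\beta_k&=(\alpha_k\to\theta_4)\wedge\big(\theta_5\to(\alpha_{k+1}\vee(\alpha_k\to\theta_3))\big),\\
\nu&=\tau\vee(\theta_5\to\theta_4)\vee(\alpha_0\to\theta_3),\\
\gamma&=(q\wedge q'\leftrightarrow\theta_3)\wedge(q\vee q'\leftrightarrow\theta_5).
\end{align*}
The axioms are
\[
\Ax_k=\sigma\to(\tau\vee\beta_k),\qquad
\Cn=\gamma\to\big(\sigma\to(\tau\vee(\theta_5\to q)\vee(\theta_5\to q'))\big).
\]
Let $\Gamma^*=\{\Cn\}\cup\{\Ax_k:k\ge0\}$ and $L^*=\IPC+\tw_6+\Gamma^*$.
\end{defi}

All members of $\Gamma^*$ are anchored. We show that $\sigma\to\nu$ is valid in all Kripke frames for $L^*$ but does not belong to $L^*$. A complete Heyting algebra is \emph{bi-Heyting} if binary joins distribute over arbitrary meets. Every $\Up(P)$ is of this kind.

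\begin{lem}[On Kripke frames for $L^*$]\label{kripke}
Let a complete bi-Heyting algebra validate $\Cn$. Then $\sigma\wedge\bigwedge_k\beta_k\le\nu$ under every valuation. If the algebra also validates every $\Ax_k$, then it validates $\sigma\to\nu$.
\end{lem}

\begin{proof}
Fix values of $p_0,\dots,p_5$, and write formulae for their values. Put
\[
c=\sigma\wedge\bigwedge_k\beta_k,\qquad a=\bigvee_k\alpha_k,\qquad q=\theta_3\vee a,\qquad q'=\theta_5\wedge(a\to\theta_3).
\]
From $\sigma$ we have $c\wedge\theta_3\le\theta_4$ and $c\wedge\theta_4\le\theta_5$. The first conjuncts of the $\beta_k$ give $c\wedge a\le\theta_4$. Hence
\begin{equation}\label{small}
c\wedge q\le\theta_4\wedge\theta_5.
\end{equation}
It follows that $c\wedge\theta_3\le q\wedge q'\le\theta_3$ and $c\wedge(q\vee q')\le\theta_5$. The second conjuncts of the $\beta_k$ and the distributive law give
\[
c\wedge\theta_5\le\bigwedge_k\big(a\vee(\alpha_k\to\theta_3)\big)=a\vee\bigwedge_k(\alpha_k\to\theta_3)=a\vee(a\to\theta_3).
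\]
So $c\wedge\theta_5\le q\vee q'$, and altogether $c\le\gamma$. By $\Cn$,
\[
c\le\tau\vee(\theta_5\to q)\vee(\theta_5\to q').
\]
By \eqref{small}, $c\wedge(\theta_5\to q)\le\theta_5\to\theta_4$. Also $c\wedge\alpha_0\le\theta_5$, so
\[
c\wedge(\theta_5\to q')\wedge\alpha_0\le q'\wedge a\le\theta_3.
\]
Therefore $c\le\nu$. If every $\Ax_k$ is valid, then $\sigma\le\bigwedge_k(\tau\vee\beta_k)=\tau\vee\bigwedge_k\beta_k$. Hence $\sigma\le\tau\vee c\le\nu$.
\end{proof}

\begin{defi}[The poset $P$ and the algebra $H$]
The poset $P$ has six maximal points $t_0,\dots,t_5$. We also write $w_0,w_1,w_2$ for $t_0,t_1,t_2$. The other points, with the sets of points they see, are:
\[
\begin{array}{ll}
w_n\ (n\ge3):&\up w_n=\{w_n\}\cup\{w_j:j\le n-2\},\\
d_k\ (k\ge0):&\up d_k=\{d_k,t_3\}\cup\up w_{2k+4},\\
e_k\ (k\ge0):&\up e_k=\{e_k\}\cup\up d_k\cup\up d_{k+1},\\
d_\omega:&\up d_\omega=\{d_\omega,t_3\}\cup\{w_n:n\ge0\},\\
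e_\omega:&\up e_\omega=\{e_\omega,t_4\}\cup\up d_\omega,\\
r:&\up r=P.
\end{array}
\]
We call $\{w_n:n\ge0\}$ the \emph{ladder} and $Z=\{d_0,e_0,d_1,e_1,\dots\}$ the \emph{zigzag}. Put $Z^+=Z\cup\{d_\omega,e_\omega\}$. A set $S\subseteq P$ is \emph{admissible} if either $S\cap Z$ is finite and $d_\omega\notin S$, or $Z\setminus S$ is finite and $d_\omega\in S$. Let $H$ be the set of admissible upsets.
\end{defi}

\begin{fa}\label{algebra}
$H$ is a $6$-topped Heyting subalgebra of $\Up(P)$.
\end{fa}

\begin{proof}
The admissible sets form a Boolean algebra. So $H$ is a subalgebra provided that $\dn S$ is admissible whenever $S$ is. If $S$ contains $d_\omega$, $t_3$ or a ladder point, then $\dn S$ contains $d_\omega$ and all but finitely many points of $Z$. Otherwise $d_\omega\notin\dn S$, and $\dn S\cap Z$ consists of the finite set $S\cap Z$ and some of its neighbours in the zigzag. Finally, $H$ is $6$-topped because each non-empty upset contains a maximal point.
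\end{proof}

Until the end of Lemma \ref{model}, truth refers to ordinary Kripke semantics on $P$. Call a valuation \emph{intended} if, for each $i\le5$, the only maximal point satisfying $p_i$ is $t_i$. Let $S_i$ be the set of points strictly below $t_i$. Then
\begin{equation}\label{chain}
S_0=S_1\supsetneq S_2\supsetneq S_3=Z^+\cup\{r\}\supsetneq S_4=\{e_\omega,r\}\supsetneq S_5=\{r\},
\end{equation}
where $S_0$ is the set of all non-maximal points and $S_2=S_0\setminus\{w_3\}$. In particular, exchanging $t_0$ and $t_1$ is an automorphism of $P$ that preserves $H$.

\begin{lem}[On intended valuations]\label{intended}
\textup{(a)} If a point of $P$ satisfies $\sigma$ but not $\tau$, then it is $r$, and the valuation is intended, possibly after exchanging $t_0$ and $t_1$.

\textup{(b)} Under an intended valuation, $r$ satisfies $\sigma$ but not $\tau$. The formula $\theta_i$ fails exactly on $S_i$, and $\rho_n$ fails exactly at the points that see $w_n$.
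\end{lem}

\begin{proof}
Every point sees a maximal point, and every non-maximal point sees at least two. Suppose that $t_j$ is the only maximal point satisfying $p_i$. Then $\neg p_i$ fails exactly at the points that see $t_j$, and $\neg\neg p_i$ holds only at $t_j$. So $\theta_i$ fails exactly on $S_j$.

(a) As $\tau$ fails at the point, it sees for each $i$ a maximal point satisfying $p_i$. By the first conjunct of $\sigma$, no maximal point that it sees satisfies two of the $p_i$. So it sees all six maximal points and equals $r$. Moreover, there is a permutation $\pi$ such that $t_{\pi(i)}$ is the only maximal point satisfying $p_i$. The second conjunct of $\sigma$ gives $S_{\pi(0)}\supseteq\dots\supseteq S_{\pi(5)}$. By \eqref{chain}, $\pi$ fixes $2,3,4,5$.

(b) Everything except the claim on $\rho_n$ for $n\ge3$ follows from the first paragraph and \eqref{chain}. Let $n\ge3$. By induction, $\rho_n$ fails at $y$ iff $y$ sees a point $z$ that sees $w_{n-2}$ and $w_{n-3}$ but not $w_{n-1}$. The point $w_n$ is such a $z$. It remains to show that every such $z$ sees $w_n$.

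The ladder points seen from any point form the empty set, the whole ladder, or a set $\up w_j$. In particular, for $e_k$ they form $\up w_{2k+6}$. So for $z$ they form a set $\up w_j$, with $j\ge3$. This set omits $w_{j-1}$ and contains the consecutive points $w_{n-3},w_{n-2}$, so $n-2\le j-2$. It omits $w_{n-1}$, so $n-1>j-2$. Hence $j=n$.
\end{proof}

\begin{lem}[On the algebra $H$]\label{model}
The algebra $H$ validates $L^*$. Under the valuation $p_i\mapsto\{t_i\}$, the point $r$ satisfies $\sigma$ and every $\beta_k$, but not $\nu$.
\end{lem}

\begin{proof}
By Facts \ref{algebra} and \ref{top}(a), $H$ validates $\tw_6$. By Lemma \ref{intended}(a), the other axioms need to be checked only at $r$, under intended valuations in $H$. Fix such a valuation. By Lemma \ref{intended}(b), the points of $Z^+\cup\{r\}$ satisfying $\alpha_k$ are exactly
\[
d_0,\dots,d_k,\quad e_0,\dots,e_{k-1}.
\]

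\emph{The axioms $\Ax_k$.} Neither $e_\omega$ nor $r$ is in this list, so $\alpha_k\to\theta_4$ holds everywhere. Let $y$ satisfy $\theta_5$, that is, $y\ne r$, and let $\alpha_k\to\theta_3$ fail at $y$. Then $y$ sees a point of the list. So $y$ is $d_j$ or $e_j$ with $j\le k$, and it satisfies $\alpha_{k+1}$. Thus $r$ satisfies $\beta_k$.

\emph{The axiom $\Cn$.} Let $r$ satisfy $\gamma$, and let $Q,Q'\in H$ be the values of $q,q'$. Then
\[
Q\cap Q'=P\setminus(Z^+\cup\{r\}),\qquad Q\cup Q'=P\setminus\{r\}.
\]
So each point of $Z^+$ lies in exactly one of $Q,Q'$. Both are upsets, so comparable points of $Z^+$ lie in the same one. The zigzag is connected, so it lies in one of them, say $Q$. Since $Q$ is admissible, $d_\omega\in Q$, and then $e_\omega\in Q$. Hence $Q=P\setminus\{r\}$, and $r$ satisfies $\theta_5\to q$.

Finally, $p_i\mapsto\{t_i\}$ is an intended valuation in $H$. Under it $r$ satisfies $\sigma$ and every $\beta_k$, but not $\tau$. The point $e_\omega$ refutes $\theta_5\to\theta_4$, and $d_0$ refutes $\alpha_0\to\theta_3$. So $\nu$ fails at $r$.
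\end{proof}

It remains to replace the infinitely many axioms $\Ax_k$ by finitely many frame conditions.

\begin{defi}[The theory $T^*$]
The theory $T^*$ has one auxiliary relation $R$, of arity nine. It says that the lattice is a $6$-topped Heyting algebra validating $\Cn$. It also says the following for all $\bar a=(a_0,\dots,a_5)$, where formulae stand for their values in the algebra at $p_i\mapsto a_i$.
\begin{enumerate}
\item $R(\bar a,\rho_4,\rho_5,\rho_6)$.
\item If $R(\bar a,x,y,z)$, $y'=z\to(y\vee x)$ and $z'=y'\to(z\vee y)$, then $R(\bar a,z,y',z')$ and
\[
\sigma\le\tau\vee\Big((z\to\theta_4)\wedge\big(\theta_5\to(z'\vee(z\to\theta_3))\big)\Big).
\]
\end{enumerate}
\end{defi}

Heyting implication is first-order definable from the lattice operations, so $T^*$ is a finite frame theory.

\begin{theo}[A finite tableau system for a Kripke incomplete logic]\label{main}
The logic $L^*$ is Kripke incomplete, and it is not the logic of any class of complete bi-Heyting algebras. It is determined by the finite frame theory $T^*$. The system $\TR_{T^*}$ has finitely many rule schemata and the subformula property, and for all $X$ and $A$ the following are equivalent:
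\begin{itemize}
\item $X\vdash_{L^*}A$;
\item $X\models_{T^*}A$;
\item $X\vartriangleright_{T^*}A$;
\item there is a closed $\TR_{T^*}$-tableau for $\langle Y,A\rangle$, for some finite $Y\subseteq X$.
\end{itemize}
\end{theo}

\begin{proof}
By Lemma \ref{model}, $\sigma\to\nu\notin L^*$. By Lemma \ref{kripke}, this formula is valid in every complete bi-Heyting algebra for $L^*$, and so in every Kripke frame for $L^*$.

In a model of $T^*$, induction on $k$ gives $R(\bar a,\rho_{2k+4},\rho_{2k+5},\rho_{2k+6})$. For this tuple $z=\alpha_k$ and $z'=\alpha_{k+1}$, so the inequality in (2) says that $\Ax_k$ has value $1$ at $\bar a$. Thus the lattice satisfies $T_{6,\Gamma^*}$. Conversely, a model of $T_{6,\Gamma^*}$ becomes a model of $T^*$ when $R$ consists of exactly these tuples. So the two theories have the same underlying lattices, and $L(T^*)=L^*$ by Theorem \ref{anchored}. The equivalences follow from Theorem \ref{adequacy}.
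\end{proof}

For the failure of canonicity alone, neither the auxiliary relation nor the infinite list of axioms is needed.

\begin{coro}
The finitely axiomatized logic $\IPC+\tw_6+\Cn$ is determined by the stable frames satisfying one first-order sentence of lattice theory. It is not strongly Kripke complete, and hence not canonical.
\end{coro}

\begin{proof}
The first claim is a case of Theorem \ref{anchored}. Let $X=\{\sigma\}\cup\{\beta_k:k\ge0\}$. By Lemma \ref{model}, $\nu$ is not derivable from $X$ in this logic. By Lemma \ref{kripke}, on its Kripke frames every point satisfying $X$ satisfies $\nu$.
\end{proof}

The generality of the structures in \cite{JG} therefore makes a real difference. No tableau system for $L^*$, whatever its rules, can be adequate for a class of Kripke frames. With stable frames, $L^*$ passes both checks using the same ten rules for formulae as $\IPC$.

Several questions remain. We make no claim that proof search in $\TR_{T^*}$ terminates, and we do not know whether $L^*$ is decidable. Our Hilbert axiomatization of $L^*$ is infinite, and we do not know whether a finitely axiomatizable logic $L(T)$ can be Kripke incomplete. Finally, Theorems \ref{anchored} and \ref{limit} bound the reach of frame rules from two sides without describing it exactly. A first step would be to decide whether every logic $L(T)$ of finite width is canonical.

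\begin{thebibliography}{99}

\bibitem{BGJ} G. Bezhanishvili, D. Gabelaia and M. Jibladze. A negative solution of Kuznetsov's problem for varieties of bi-Heyting algebras. arXiv:2104.05961, 2021.

\bibitem{BH} G. Bezhanishvili and W. H. Holliday. A semantic hierarchy for intuitionistic logic. \emph{Indagationes Mathematicae}, 30:403--469, 2019.

\bibitem{CZ} A. Chagrov and M. Zakharyaschev. \emph{Modal Logic}. Clarendon Press, 1997.

\bibitem{DN12} R. Dyckhoff and S. Negri. Proof analysis in intermediate logics. \emph{Archive for Mathematical Logic}, 51:71--92, 2012.

\bibitem{DN15} R. Dyckhoff and S. Negri. Geometrisation of first-order logic. \emph{Bulletin of Symbolic Logic}, 21:123--163, 2015.

\bibitem{Fi} K. Fine. Some connections between elementary and modal logic. In \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 15--31. North-Holland, 1975.

\bibitem{GM} S. Ghilardi and P. Miglioli. On canonicity and strong completeness conditions in intermediate propositional logics. \emph{Studia Logica}, 63:353--385, 1999.

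\bibitem{Go} R. Goldblatt. Definable operators on stable set lattices. \emph{Studia Logica}, 108, 2020. arXiv:1812.01264.

\bibitem{Ha} J. Harding. Canonical completions of lattices and ortholattices. \emph{Tatra Mountains Mathematical Publications}, 15:85--96, 1998.

\bibitem{Hu} I. L. Humberstone. Operational semantics for positive R. \emph{Notre Dame Journal of Formal Logic}, 29:61--80, 1988.

\bibitem{Ja} V. A. Jankov. The calculus of the weak ``law of excluded middle''. \emph{Mathematics of the USSR-Izvestiya}, 2:997--1004, 1968.

\bibitem{JG} T. Jarmu\.zek and R. Gor\'e. Tableau methodology for propositional logics. arXiv:2511.16781, 2025.

\bibitem{Jo} P. T. Johnstone. \emph{Stone Spaces}. Cambridge University Press, 1982.

\bibitem{Ka} G. A. Kavvos. Two-dimensional Kripke semantics II: Stability and completeness. arXiv:2406.03578, 2024.

\bibitem{Li} T. Litak. A continuum of incomplete intermediate logics. \emph{Reports on Mathematical Logic}, 36:131--141, 2002. Corrected version: arXiv:1808.06284.

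\bibitem{Ma} G. Massas. B-frame duality. \emph{Annals of Pure and Applied Logic}, 174, 2023.

\bibitem{OK} H. Ono and Y. Komori. Logics without the contraction rule. \emph{Journal of Symbolic Logic}, 50:169--201, 1985.

\bibitem{ST} R. A. Schmidt and D. Tishkovsky. Automated synthesis of tableau calculi. \emph{Logical Methods in Computer Science}, 7(2), 2011.

\bibitem{Sh77} V. B. Shehtman. On incomplete propositional logics. \emph{Soviet Mathematics Doklady}, 18:985--989, 1977.

\bibitem{Sh05} V. B. Shehtman. On neighbourhood semantics thirty years later. In \emph{We Will Show Them! Essays in Honour of Dov Gabbay}, volume 2. College Publications, 2005.

\bibitem{So} S. K. Sobolev. On finite-dimensional superintuitionistic logics. \emph{Mathematics of the USSR-Izvestiya}, 11:909--935, 1977.

\bibitem{Ya} K. Yamamoto. Correspondence, canonicity, and model theory for monotonic modal logics. arXiv:1904.12997, 2019.

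\end{thebibliography}

\end{document}
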